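\documentclass[a4paper,11pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\ze}{\mathbb{Z}}
\newcommand{\Haar}{\mathsf{Haar}}
\newcommand{\Ha}{\mathsf{H}}
\newcommand{\HD}{\mathsf{D}}
\newcommand{\Fo}{\mathsf{F}}
\newcommand{\cB}{\mathcal{B}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Haar-optimized quantization by rounding twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nakamura proved that every real signal of length $2^N$ has an integer
quantization with small error in each Haar coefficient and with uniform error
at most $1-2^{-N-1}$. We give a short proof, with the same constants, in which
an explicit formula replaces the recursive construction. One rounds the sum of
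the signal to an integer and its other unnormalized Haar coefficients to
half-integers, transforms back, and rounds each sample. The error bounds then
follow from the identity $|x+y|+|x-y|=2\max(|x|,|y|)$.
\end{abstract}

\maketitle

\section{Introduction}

When the samples of a signal are rounded separately, the errors may all have
the same sign and accumulate at low frequencies. Dither and noise shaping are
the traditional remedies (see, e.g., \cite{LWV}, \cite{CGKSY}).
Nakamura \cite{N} found a deterministic quantization which controls every Haar
coefficient of the error. It is built from coarse scales to fine ones, and
each choice is restricted by the choices made before it. In this note we show
that two ordinary roundings achieve the same bounds, and that this can be
checked in a few lines. The two arguments are compared in
Remark~\ref{rem-compare}.

Fix $N\geq 1$ and label the sampling times by $\Omega=\{1,\dots,2^N\}$.
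Signals are elements of $X=\re^\Omega$, with the inner product
$\langle u,v\rangle=2^{-N}\sum_n u[n]v[n]$, and quantized signals are elements
of $X_Q=\ze^\Omega$. For $0\leq k\leq N$, the \textit{blocks of level $k$} are
\[
\HD[k,j]=\{n\in\Omega\mid (j-1)2^{N-k}<n\leq j2^{N-k}\},\quad j=1,\dots,2^k.
\]
Let $\cB$ be the family of blocks with more than one point. Each $I\in\cB$ has
a left half $I^-$ and a right half $I^+$, which are blocks of the next level.
Let $\chi_I$ be $\pm1$ on $I^\pm$ and $0$ outside $I$. For $v\in X$ we put
\[
S_Iv=\sum_{n\in I}v[n]\quad(I\text{ any block}),\qquad
\Delta_Iv=S_{I^+}v-S_{I^-}v\quad(I\in\cB).
\]
The orthonormal Haar basis of $X$ consists of $\Haar[0,1]=1$ and
\[
\Haar[k,j]=2^{(k-1)/2}\chi_{\HD[k-1,j]},\quad 1\leq k\leq N,\ 1\leq j\leq 2^{k-1}.
\]
The Haar coefficients $\Ha v[k,j]=\langle\Haar[k,j],v\rangle$ are therefore
\begin{equation}\label{eq-coeff}
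\Ha v[0,1]=2^{-N}S_\Omega v,\qquad
\Ha v[k,j]=2^{-N+(k-1)/2}\Delta_{\HD[k-1,j]}v\quad(k\geq1).
\end{equation}

By a \textit{half-integer} we mean an element of $\ze+\frac12$. Ties in
rounding may always be broken arbitrarily. The existence of $g\in X_Q$
satisfying the three estimates below is \cite[Theorem~1]{N}. Our contribution
is the formula for $g$ and the proof it leads to.

\begin{thm}\label{thm-main}
Let $f\in X$. Let $a$ be an integer nearest to $S_\Omega f$, and for each
$I\in\cB$ let $b_I$ be a half-integer nearest to $\Delta_If$. Put
\begin{equation}\label{eq-h}
h=\frac{a}{2^N}+\sum_{I\in\cB}\frac{b_I}{|I|}\,\chi_I,
\end{equation}
and let $g[n]$ be an integer nearest to $h[n]$. Then $g\in X_Q$ satisfies
\begin{align}
|\Ha f[0,1]-\Ha g[0,1]|&\leq 2^{-N-1},\label{eq-mean}\\
|\Ha f[k,j]-\Ha g[k,j]|&\leq 2^{-N+(k-1)/2},
\quad 1\leq k\leq N,\ 1\leq j\leq 2^{k-1},\label{eq-detail}\\
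\max_{n\in\Omega}|f[n]-g[n]|&\leq 1-2^{-N-1}.\label{eq-uniform}
\end{align}
\end{thm}

\begin{rem}\label{rem-compare}
The only earlier proof we know is the one in \cite{N}. It is also elementary,
and we take from it the use of block sums. It constructs an array of integers,
one for each block, in which every entry is split into two entries whose
difference must have the parity of their sum. The array is then identified
with the block sums of a signal $g$, and \eqref{eq-uniform} is obtained by
summing the Haar series of the error.

Half-integers make the array and its parity constraints unnecessary. The two
candidates for $\Delta_Ig$ are $b_I\pm\frac12$, and both are within $1$ of
$\Delta_If$. We do not have to decide between them: the rounding of the samples
produces one of the two by itself. For almost every $f$ the two constructions
give the same $g$ (Remark~\ref{rem-unique}).
\end{rem}

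\begin{rem}
The main step of the proof is a form of Hermite's identity
$\lfloor x\rfloor+\lfloor x+\frac12\rfloor=\lfloor 2x\rfloor$
(see \cite[Chapter~3]{GKP}), although we argue directly. Perturbing a signal
before rounding it is the idea of dither \cite{LWV}, and $h-f$ may be viewed
as a deterministic dither which depends on $f$. The parity relation between
sums and differences is familiar from the integer Haar transform \cite{CDSY}.
There are also well-known roundings with error less than $1$ on every interval
(see \cite{D}). That property gives $|\Delta_I(f-g)|<2$, whereas
\eqref{eq-detail} requires the bound $1$.
\end{rem}

The error in \eqref{eq-uniform} is strictly less than $1$, so each $g[n]$ is
the floor or the ceiling of $f[n]$. This gives the following statement for
finite alphabets, which contains \cite[Corollary~2]{N}.

\begin{cor}
If $\ell<m$ are integers and $f$ takes values in $[\ell,m]$, then the signal
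$g$ of Theorem~\ref{thm-main} takes values in $\{\ell,\dots,m\}$.
\end{cor}

For completeness we also derive the Fourier estimates of \cite[Theorem~3]{N}.
With $\mathsf{t}[n]=-\frac12+(2n-1)2^{-N-1}$, let
\[
\Fo v[\xi]=2^{-N}\sum_{n\in\Omega}e^{-2\pi i\,\mathsf{t}[n]\xi}\,v[n],
\quad \xi\in\Xi=(-2^{N-1},2^{N-1}]\cap\ze.
\]

\begin{thm}\label{thm-Fourier}
Suppose that $f\in X$ and $g\in X_Q$ satisfy \eqref{eq-mean} and
\eqref{eq-detail}. Then $|\Fo f[0]-\Fo g[0]|\leq 2^{-N-1}$, and for
$\xi\in\Xi\setminus\{0\}$,
\begin{equation}\label{eq-Fourier}
|\Fo f[\xi]-\Fo g[\xi]|
\leq\sum_{k=1}^N 2^{-2N+2(k-1)}
\frac{1-\cos(2^{-k}\cdot 2\pi\xi)}{|\sin(2^{-N}\pi\xi)|}
\leq\frac{N\pi}{2^{N+1}}|\xi|.
\end{equation}
\end{thm}

The last bound is $2/\pi$ times the one stated in \cite{N}.

\section{Proof of Theorem~\ref{thm-main}}

Since $|x+y|+|x-y|=2\max(|x|,|y|)$ for real $x$ and $y$, we have
\begin{equation}\label{eq-key}
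|S_Iv|+|\Delta_Iv|=2\max\bigl(|S_{I^-}v|,|S_{I^+}v|\bigr),
\quad v\in X,\ I\in\cB.
\end{equation}
The functions $1$ and $\chi_I$, $I\in\cB$, are mutually orthogonal, so
\eqref{eq-h} gives $S_\Omega h=a$ and $\Delta_Ih=b_I$. Put $r=h-g$. As $g$ is
integer-valued, $S_\Omega r$ is an integer and every $\Delta_Ir$ is a
half-integer.

We claim that $|S_Ir|\leq\frac12$ for every block $I$. For one-point blocks
this is the definition of $g$. If it holds for both halves of $I$, then
$|S_Ir|+|\Delta_Ir|\leq1$ by \eqref{eq-key}. Since $\Delta_Ir$ is a
half-integer, this forces
\[
|\Delta_Ir|=\tfrac12\quad\text{and}\quad|S_Ir|\leq\tfrac12.
\]
By induction both relations hold for all $I\in\cB$. In particular the integer
$S_\Omega r$ is $0$. Hence the error $w=f-g=(f-h)+r$ satisfies
\[
|S_\Omega w|=|S_\Omega f-a|\leq\tfrac12,\qquad
|\Delta_Iw|\leq|\Delta_If-b_I|+\tfrac12\leq1.
\]
By \eqref{eq-coeff}, these are \eqref{eq-mean} and \eqref{eq-detail}.

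Finally, let $m_k$ be the maximum of $|S_Iw|$ over the blocks of level $k$.
Then $m_0\leq\frac12$, and \eqref{eq-key} gives $2m_{k+1}\leq m_k+1$. Thus
$m_k\leq1-2^{-k-1}$, and the case $k=N$ is \eqref{eq-uniform}. \qed

\begin{rem}\label{rem-unique}
The almost sure uniqueness noted in \cite{N} also follows from \eqref{eq-key}.
Assume that $S_\Omega f$ is not a half-integer and that no $\Delta_If$ is an
integer, which excludes only a Lebesgue null set of signals. If $g'\in X_Q$
satisfies \eqref{eq-mean} and \eqref{eq-detail}, then $S_\Omega g'=a$ and
$\Delta_Ig'=b_I\pm\frac12$. So $r'=h-g'$ has $S_\Omega r'=0$ and
$|\Delta_Ir'|=\frac12$. By \eqref{eq-key}, the inequality $|S_Ir'|<\frac12$
passes from each block to its halves. Hence $|h[n]-g'[n]|<\frac12$ for all
$n$, and $g'=g$.
\end{rem}

\section{Proof of Theorem~\ref{thm-Fourier}}

As in \cite{N}, we transform the Haar expansion of $w=f-g$ term by term:
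\[
w=\frac{S_\Omega w}{2^N}+\sum_{I\in\cB}\frac{\Delta_Iw}{|I|}\,\chi_I,
\qquad |\Delta_Iw|\leq1.
\]
The bound at $\xi=0$ is \eqref{eq-mean}, because $\Fo w[0]=\Ha w[0,1]$. Let
$\xi\neq0$, and put $\theta=2^{-N}\pi\xi$ and $z=e^{-2i\theta}$. Then
$z^{2^N}=1$ and $z\neq1$, so the constant term contributes nothing to
$\Fo w[\xi]$. A block $I$ of level $k-1$ has halves of size $p=2^{N-k}$, and
\[
2^N|\Fo\chi_I[\xi]|=|(z^p-1)(1+z+\dots+z^{p-1})|
=\frac{|z^p-1|^2}{|z-1|}=\frac{2\sin^2(p\theta)}{|\sin\theta|}.
\]
There are $2^N/(2p)$ such blocks, each with a coefficient of modulus at most
$1/(2p)$. Together they contribute at most
\[
\frac{1}{4p^2}\cdot\frac{2\sin^2(p\theta)}{|\sin\theta|},
\]
which is the $k$-th term of the sum in \eqref{eq-Fourier}. Since
$|\sin(p\theta)|\leq p|\sin\theta|$, this term is at most
$\frac12|\sin\theta|\leq 2^{-N-1}\pi|\xi|$. Summing over $k$ gives both
inequalities. \qed

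\end{document}
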